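\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Ez}{{\cal E}_0}
\newcommand{\Ey}{{\cal E}_{y0}}
\newcommand{\Oy}{\Omega_{y0}}
\newcommand{\Sy}{\Sigma_{y0}}
\newcommand{\Ci}{{\sf C}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\head}[1]{\par\medskip\noindent{\it #1}:}
\newcommand{\pf}{\par\smallskip\noindent{\it Proof}. }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{Minimax Estimation of Dense Delay-Embedded Precision Matrices\\ for Short-Memory Gaussian Time Series with Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study estimation of the precision matrix of $m$ consecutive samples of a $p$-dimensional stationary Gaussian time series from $n$ observations. Existing analyses assume that this matrix is block sparse. It can, however, have no zero block at all when the conditional independence graph (CIG) of the series is a tree. We place the sparsity assumption on the CIG, allowing it $s$ edges. Suppose that the spectrum is bounded above and below, that the autocovariances decay as $|\tau|^{-\gamma}$, $\gamma>1$, in operator norm, and that $\ln(ep^2/s)\le\sqrt n$. Given the constants in these conditions, a weighted group-lasso fixed point has squared Frobenius risk ${\cal O}\big(m[(p+s)m+s\ln(ep^2/s)]/n\big)$. Entrywise decay suffices if the degree is bounded. Under operator-norm decay we determine the minimax risk, up to constants, for every $m$. We also show that the decay condition cannot be dropped, and we give an example in which our estimator is consistent while the sparse-group graphical lasso is inconsistent for every tuning.
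\end{abstract}

\section{Introduction}\label{intro}

The conditional independence graph (CIG) of a vector time series records which pairs of component series remain dependent once all the other components are known \cite{Brillinger,Dahlhaus}. For a stationary Gaussian series $x(t)\in\mathbb R^p$, its edges correspond to the off-diagonal entries of the inverse power spectral density (PSD) that do not vanish identically.

Tugnait \cite{T22} proposed a time-domain approach to this graph. One stacks $x(t),\dots,x(t-d)$, treats the $m=d+1$ values of each component as attributes of one node \cite{Kolar,T21}, and estimates the precision matrix $\Oy$ of the stacked vector by the sparse-group graphical lasso. If $\Oy$ has $s_y$ nonzero blocks above the diagonal, then \cite[Theorem 1]{T22} bounds the squared Frobenius error by a multiple of
\begin{equation}\label{old}
 m^2(p+ms_y)\ln(mp)/(n-d),
\end{equation}
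provided this quantity is small. (One factor $m$ comes from the leading constant of that theorem.) The recent paper \cite{T26} covers long memory and non-convex penalties, and again takes the graph to be the block support of $\Oy$. But a sparse CIG does not make $s_y$ small. In Sec.~\ref{EX} the CIG has $p-1$ edges, while $s_y=\binom p2$ for every $d\ge1$.

Frequency-domain methods \cite{Jung,Fiecas,T22b,Deb,Wang} do assume sparsity of the inverse PSD. They smooth over frequency, and their bounds involve the smoothing span in place of $n$. Substituting these bounds into $\Oy$ therefore does not give a $1/n$ squared error.

In this paper we obtain a $1/n$ squared error when only the CIG is sparse, with at most $s$ edges. We assume a spectrum bounded above and below, autocovariance decay $|\tau|^{-\gamma}$ with $\gamma>1$, and $\ln(ep^2/s)\le\sqrt n$. If the decay holds in operator norm, or holds entrywise and the degree is bounded, Theorem 1 replaces (\ref{old}) by
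\begin{equation}\label{new}
 m\big[(p+s)m+s\ln(ep^2/s)\big]/n .
\end{equation}
No sparsity of $\Oy$ or incoherence condition is needed, and $p$ may exceed $n$. Even when $s=s_y$, the dependence on $m$ falls from cubic to quadratic. Under operator-norm decay, Theorem 2 gives the minimax rate for every $m$; it becomes linear in $m$ for long delays. Theorem 3 shows that (\ref{new}) can fail without decay, and Theorem 4 shows that the estimator of \cite{T22} does not attain it.

Our method solves the penalized likelihood equations in an inner product that discounts long lags. The noise then has size $n^{-1/2}$, and we prove that the equations remain strongly monotone, with constants free of $p$. Several ingredients have precedents. Root-$n$ accuracy in a weak norm is the plug-in phenomenon of \cite{BR,Nickl}. Estimation by monotone variational inequalities appears in \cite{JN}, and circulant models for time series graphs in \cite{Alpago}. Conjugating by a slowly varying weight to control an inverse goes back to \cite{CT}; see \cite{Jaffard} for polynomial decay.

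Sec.~\ref{GM} gives background. Secs.~\ref{CF} and \ref{SOL} construct the estimator, Sec.~\ref{TA} analyzes it, and Sec.~\ref{EX} contains the example.

{\em Notation}: We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the operator, Frobenius and entrywise $\ell_1$ norms, and $\langle A,B\rangle=\tr(A^\top B)$. The matrix $A^-$ is $A$ with its diagonal set to zero, $\iota=\sqrt{-1}$, and $z_+=\max(z,0)$. Throughout, $n,p\ge2$. Positive constants $c,C,C_0,\dots$ depend only on the parameters $a,b,c_r,\gamma,\nu$ introduced below, and $c,C$ may change from line to line.

\section{Graphical Models}\label{GM}

\subsection{Multivariate Time Series}
We observe $x(0),\dots,x(n-1)$ from a zero-mean stationary Gaussian series with summable autocovariance $R(\tau)=E\{x(t+\tau)x^\top(t)\}$ and PSD $S(f)=\sum_\tau R(\tau)e^{-\iota2\pi f\tau}\succ0$. By \cite{Dahlhaus}, the edge set of its CIG is
\[
 \Ez=\big\{\{i,j\}: i\ne j,\ [S^{-1}(f)]_{ij}\ne0\text{ for some }f\big\}.
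\]

\subsection{Delay Embedding}
Let $y(t)\in\mathbb R^{mp}$ stack the vectors $[x_i(t)\ \cdots\ x_i(t-d)]^\top$, $i=1,\dots,p$. For a sequence $X$ of $p\times p$ matrices, let $T_m(X)$ be the $mp\times mp$ matrix whose $m\times m$ block $T_m(X)^{(ij)}$ has $(r,r')$ entry $X_{ij}(r'-r)$. Then
\begin{equation}\label{toep}
 \|T_m(X)\|_F^2=\sum_{|\tau|<m}(m-|\tau|)\|X(\tau)\|_F^2 .
\end{equation}
The covariance of $y(t)$ is $\Sy=T_m(R)$. Our target, as in \cite{T22}, is $\Oy=\Sy^{-1}$. Its multi-attribute graph has edge set $\Ey=\{\{i,j\}:i\ne j,\ \Oy^{(ij)}\ne0\}$.

\section{Circulant Formulation}\label{CF}

Let $N=2mnp+1$, and represent $\mathbb Z_N$ by the integers $|\tau|<N/2$. For a real matrix sequence $X$ on $\mathbb Z_N$, let $\Ci(X)$ be the block circulant matrix with $(\tau,\sigma)$ block $X(\tau-\sigma)$. Cyclic convolution satisfies $\Ci(X*Y)=\Ci(X)\Ci(Y)$, and $X^{-1}$ denotes the convolution inverse. We call $X$ symmetric if $X(-\tau)=X(\tau)^\top$. Define the symmetric sequences
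\[
 R_N(\tau)=\sum_{l\in\mathbb Z}R(\tau+lN),\qquad \Theta_0=R_N^{-1}.
\]
Their discrete Fourier transforms (DFTs) are $S(l/N)$ and $S^{-1}(l/N)$. Hence
\begin{equation}\label{supp}
 \Theta_{0,ij}\equiv0\quad\text{if } i\ne j\text{ and }\{i,j\}\notin\Ez .
\end{equation}

Fix $\nu\in(1,2)$ and a scale $M\ge1$, and put
\[
 w(\tau)=(1+|\tau|/M)^{-\nu},\qquad
 \langle X,Y\rangle_w=\sum_{\tau\in\mathbb Z_N}w(\tau)\langle X(\tau),Y(\tau)\rangle .
\]
We use the norm $\|\cdot\|_w$ for scalar sequences too, so $\|X\|_w^2=\sum_{i,j}\|X_{ij}\|_w^2$. Note that $\sum_\tau w(\tau)\le CM$. Let $U$ denote multiplication by $\sqrt{w(\tau)}$, and define the seminorm
\[
 \eta(X)=\|D(X)\|,\qquad D(X)=U\Ci(X)U^{-1}-\Ci(X).
\]
If $Y=X^{-1}$, then $(\Ci(X)+D(X))(\Ci(Y)+D(Y))=I=\Ci(X)\Ci(Y)$. Therefore
\begin{align}
 \Ci(X)D(Y)&=-D(X)\big(\Ci(Y)+D(Y)\big),\label{id}\\
 \eta(Y)&\le\|\Ci(Y)\|\,\eta(X)\big(\|\Ci(Y)\|+\eta(Y)\big).\label{inv}
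\end{align}

\section{Weighted Group-Lasso Solution}\label{SOL}

The estimator uses spectral bounds $0<a\le b$, a decay exponent $\gamma\ge\nu$, a penalty level $\lambda>0$, and an integer $1\le L\le m$. Let $n_0=n^{1/(2\gamma)}$. Define a symmetric sequence $\hat R$ on $\mathbb Z_N$ by
\[
 \hat R(\tau)=\frac1n\sum_{t=0}^{n-1-\tau}x(t+\tau)x^\top(t)\quad(0\le\tau\le n_0),
 \qquad \hat R(\tau)=0\quad(|\tau|>n_0).
\]
Consider the nonempty compact convex set
\[
 {\cal K}=\big\{\Theta\text{ symmetric}:\ b^{-1}I\preceq\Ci(\Theta)\preceq a^{-1}I,\ \ \eta(\Theta)\le a^2/(12b^3)\big\}.
\]
Put $F(\Theta)=\hat R-\Theta^{-1}$, which is the Whittle likelihood gradient up to a constant factor, and $P(\Theta)=\lambda\sum_{i\ne j}\|\Theta_{ij}\|_w$. With $\mu=a^2/(8b^4)$, let
\[
 \Psi(\Theta)=\arg\min_{V\in{\cal K}}\Big\{\tfrac12\|V-\Theta+\mu F(\Theta)\|_w^2+\mu P(V)\Big\}.
\]
The estimator is obtained in three steps.
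\begin{itemize}
\item[(a)] Find the fixed point $\hat\Theta$ of $\Psi$, and put $\tilde R=\hat\Theta^{-1}$.
\item[(b)] Form $\tilde\Sigma=T_m(\tilde R\,1_{\{|\tau|<L\}})$.
\item[(c)] Clip the eigenvalues of $\tilde\Sigma$ to $[a,b]$, and invert the result to get $\hat\Omega_y$.
\end{itemize}
The following lemma justifies step (a) and drives the analysis.

\head{Lemma 1} For $\Theta_1,\Theta_2\in{\cal K}$ and $\Delta=\Theta_1-\Theta_2$,
\begin{equation}\label{mono}
 \langle F(\Theta_1)-F(\Theta_2),\Delta\rangle_w\ge\frac{a^2}2\|\Delta\|_w^2,\qquad
 \|F(\Theta_1)-F(\Theta_2)\|_w\le2b^2\|\Delta\|_w .
\end{equation}
The map $\Psi$ is a contraction with factor $(1-a^4/(16b^4))^{1/2}$. Its unique fixed point satisfies
\begin{equation}\label{vi}
 \langle F(\hat\Theta),\hat\Theta-\Theta\rangle_w\le P(\Theta)-P(\hat\Theta)\quad\text{for all }\Theta\in{\cal K}.\quad\bullet
\end{equation}

\pf Let $X_i=\Theta_i^{-1}$. Since $\|\Ci(X_i)\|\le b$ and $b\,\eta(\Theta_i)\le1/2$, (\ref{inv}) gives $\eta(X_i)\le2b^2\eta(\Theta_i)\le\eta_0:=a^2/(6b)$. We have
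\[
 F(\Theta_1)-F(\Theta_2)=X_2-X_1={\cal A}\Delta,\qquad {\cal A}Y:=X_1*Y*X_2 .
\]
Regard ${\cal A}$ as an operator on all real matrix sequences, with the unweighted inner product. At each DFT frequency it acts as $Z\mapsto S_1ZS_2$, with $aI\preceq S_i\preceq bI$. Also $\tr(Z^HS_1ZS_2)=\|S_1^{1/2}ZS_2^{1/2}\|_F^2\ge a^2\|Z\|_F^2$. Thus $\langle{\cal A}Y,Y\rangle\ge a^2\langle Y,Y\rangle$ and $\|{\cal A}\|\le b^2$.

Left convolution by $X_1$ acts as $\Ci(X_1)$ on each column of $Y$. It has norm at most $b$, and conjugation by $U$ changes it by at most $\eta_0$ in norm. The isometry $Y(\tau)\mapsto Y(-\tau)^\top$ commutes with $U$ and turns right convolution by $X_2$ into left convolution by $X_2$. So the same two bounds hold for right convolution, and
\[
 \|U{\cal A}U^{-1}-{\cal A}\|\le2b\eta_0+\eta_0^2\le a^2/2 .
\]
Applying $U{\cal A}U^{-1}$ to $U\Delta$ now gives (\ref{mono}).

By (\ref{mono}), $\|\Delta-\mu(F(\Theta_1)-F(\Theta_2))\|_w^2\le(1-\mu a^2+4\mu^2b^4)\|\Delta\|_w^2$, and the factor equals $1-a^4/(16b^4)$. The proximal map of a convex function is nonexpansive, so $\Psi$ is a contraction of ${\cal K}$. Finally, (\ref{vi}) is the optimality condition for $\Psi(\hat\Theta)=\hat\Theta$. \done

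\noindent{\bf Remark 1}. Iterating $\Psi$ converges linearly from any point of ${\cal K}$. Each step is a semidefinite program of size polynomial in $m,n,p$. $\quad\Box$

\section{Theoretical Analysis}\label{TA}

We use the following assumptions.
\begin{itemize}
\item[(B0)] For some $\gamma>1$ and $c_r>0$, $|R_{ij}(\tau)|\le c_r|\tau|^{-\gamma}$ for all $i,j$ and $\tau\ne0$.
\item[(B1)] $|\Ez|\le s$, for an integer $1\le s\le\binom p2$.
\item[(B2)] $aI\preceq S(f)\preceq bI$ for all $f$.
\end{itemize}
We write (B0$^+$) for the stronger form $\|R(\tau)\|\le c_r|\tau|^{-\gamma}$ of (B0). Let $k$ bound the maximum degree of the CIG, and set
\[
 \chi=1\ \text{ under (B0$^+$)},\qquad \chi=(k+1)^{3/2}\ \text{ under (B0) alone}.
\]

\noindent{\bf Remark 2}. Assumption (A0) of \cite{T22} writes $x(t)=\sum_{i\ge0}A_ie(t-i)$, with standard white Gaussian noise $e(t)$ and row norms of $A_i$ at most $c_a\max(1,i)^{-\gamma}$. It implies (B0), by Cauchy--Schwarz in $R(\tau)=\sum_iA_{i+\tau}A_i^\top$. The same bound on $\|A_i\|$ implies (B0$^+$). Condition (B2) is equivalent to $aI\preceq T_m(R)\preceq bI$ for all $m$, which is (A2) of \cite{T22} with constants common to all delays.

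The main change is (B1), which replaces the bound (A1) on $|\Ey|$. For a given series, $\Ez\subseteq\Ey$ for all large $d$, and (B1) is then the weaker assumption. To see the inclusion, let ${\cal T}$ be the covariance operator of the whole series, and $v$ a coordinate vector at time $0$. For a time window $W\ni0$, ${\cal T}_{WW}^{-1}v$ is the projection of ${\cal T}^{-1}v$ onto sequences supported in $W$, in the inner product $\langle\cdot,{\cal T}\cdot\rangle$. By (B2) it converges to ${\cal T}^{-1}v$ as $W\uparrow\mathbb Z$. The entries of ${\cal T}^{-1}$ are the Fourier coefficients of $S^{-1}$, so every edge eventually appears. $\quad\Box$

\subsection{Upper Bound}

For $|\tau|<N/2$ and $l\ne0$ we have $|\tau+lN|\ge|l|N/2$. So (B0) gives
\begin{equation}\label{alias}
 |R_{N,ij}(\tau)-R_{ij}(\tau)|\le CN^{-\gamma},\qquad |R_{N,ij}(\tau)|\le C|\tau|^{-\gamma}\ \ (\tau\ne0).
\end{equation}
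Under (B0$^+$) both bounds hold in operator norm. The next two lemmas show that $\Theta_0$ is feasible.

\head{Lemma 2} Let $X$ be a sequence on $\mathbb Z_N$ of square matrices of any size, with $\|X(h)\|\le A|h|^{-\nu}$ for $h\ne0$. Then $\eta(X)\le CAM^{1-\nu}$. $\quad\bullet$

\pf Put $h=\tau-\sigma\in\mathbb Z_N$, $z=(M+|\sigma|)/(M+|\tau|)$ and $\rho=|h|/(M+|\tau|)$. The $(\tau,\sigma)$ block of $D(X)$ is $(z^{\nu/2}-1)X(h)$, and it vanishes for $h=0$. The triangle inequality on $\mathbb Z_N$ gives $|z-1|\le\rho$. As $\nu/2<1$, it follows that $|z^{\nu/2}-1|\le\min(\rho,\rho^{\nu/2})$.

It suffices to bound the operator norm of the scalar matrix of block norms. The part with $\rho\le1$ has row and column sums at most
\[
 A\sum_{h\ne0}|h|^{-\nu}\min(1,|h|/M)\le CAM^{1-\nu}.
\]
The part with $\rho>1$ has squared Frobenius norm at most
\[
 A^2\sum_\tau(M+|\tau|)^{-\nu}\sum_{|h|>M+|\tau|}|h|^{-\nu}
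 \le CA^2\sum_\tau(M+|\tau|)^{1-2\nu}\le CA^2M^{2-2\nu}.
\]
Adding the norms of the two parts proves the lemma. \done

\head{Lemma 3} Under (B0) and (B2), there is $C_0\ge1$ such that $\Theta_0\in{\cal K}$ whenever $M\ge C_0\chi^{1/(\nu-1)}$. $\quad\bullet$

\pf The eigenvalue constraint follows from (B2). Write $D=D(\Theta_0)$. We show that
\begin{equation}\label{feas}
 \|D\|\le C\chi M^{1-\nu}(a^{-1}+\|D\|).
\end{equation}
Since $\chi M^{1-\nu}\le C_0^{1-\nu}$, this gives $\|D\|\le a^2/(12b^3)$ for large $C_0$. Under (B0$^+$), (\ref{feas}) follows from (\ref{inv}), (\ref{alias}) and Lemma 2.

Under (B0), regroup all circulant matrices by node, into $N\times N$ blocks. Let $J_j$ consist of $j$ and its neighbors. By (\ref{supp}), $D_{ij}=0$ unless $i\in J_j$. Taking block rows $J=J_j$ and block column $j$ in (\ref{id}) yields
\[
 \Ci(R_N)_{JJ}\,D_{Jj}=-D(R_N)_{JJ}\,(\Ci(\Theta_0)+D)_{Jj}.
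\]
Here $\Ci(R_N)_{JJ}\succeq aI$. Lemma 2, applied to the $J\times J$ submatrices of $R_N$, gives $\|D(R_N)_{JJ}\|\le C(k+1)M^{1-\nu}$. Hence $\|D_{\cdot j}\|\le C(k+1)M^{1-\nu}(a^{-1}+\|D\|)$. For any $v=(v_1,\dots,v_p)$,
\[
 \|Dv\|^2=\sum_i\Big\|\sum_{j\in J_i}D_{ij}v_j\Big\|^2\le(k+1)\sum_j\|D_{\cdot j}v_j\|^2 .
\]
Thus $\|D\|\le\sqrt{k+1}\,\max_j\|D_{\cdot j}\|$, and (\ref{feas}) follows. \done

Next we bound the noise $\xi=\hat R-R_N=F(\Theta_0)$. Put $\bar M=\min(M,n_0)$. As in \cite{BM}, we combine (B2) with the Hanson--Wright inequality \cite{RV}: for a standard Gaussian vector $g$ and a fixed matrix $Q$, $|g^\top Qg-\tr\,Q|\le C(\|Q\|_F\sqrt z+\|Q\|z)$ with probability at least $1-2e^{-z}$.

\head{Lemma 4} Under (B0) and (B2), for each $i,j$ and $z\ge0$, with probability at least $1-e^{-z}$,
\[
 \|\xi_{ij}\|_w\le C\Big(\sqrt{(\bar M+z)/n}+zn^{-3/4}\Big).\quad\bullet
\]

\pf For $|\tau|\le n_0$ we have $E\hat R(\tau)=(1-|\tau|/n)R(\tau)$. By (\ref{alias}), $|E\xi_{ij}(\tau)|$ is at most $C/n$ at these lags and at most $C|\tau|^{-\gamma}$ at the others. Therefore
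\[
 \|E\xi_{ij}\|_w^2\le C\bar M/n^2+C\min(Mn_0^{-2\gamma},n_0^{1-2\gamma})\le C\bar M/n .
\]

Let $\zeta=\xi_{ij}-E\xi_{ij}$, and let $J$ be a nonempty set of lags in $[-n_0,n_0]$, so that $|J|\le3\sqrt n$. For a unit vector $v\in\mathbb R^J$, write $\sum_{\tau\in J}v_\tau\hat R_{ij}(\tau)=n^{-1}{\bf x}_i^\top V{\bf x}_j$, where ${\bf x}_i\in\mathbb R^n$ is the record of component $i$. The matrix $V$ is Toeplitz, with $\|V\|_F\le\sqrt n$ and $\|V\|\le\sum_\tau|v_\tau|\le\sqrt{|J|}$. By (B2), ${\bf x}_i=G_ig$ for a common standard Gaussian vector $g$, with $\|G_i\|^2\le b$.

Apply the Hanson--Wright inequality to $n^{-1}G_i^\top VG_j$ at level $u+3|J|$, for each $v$ in a $\frac12$-net of the sphere of size at most $5^{|J|}$. With probability at least $1-e^{-u}$,
\begin{equation}\label{block}
 \sum_{\tau\in J}\zeta(\tau)^2\le C\Big(\frac{|J|+u}n+\frac{(|J|+u)^2|J|}{n^2}\Big)
 \le C\Big(\frac{|J|+u}n+\frac{u^2}{n^{3/2}}\Big).
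\end{equation}
Partition the lags in $[-n_0,n_0]$ into $J_0$, where $|\tau|\le M$, and $J_l$, $l\ge1$, where $2^{l-1}M<|\tau|\le2^lM$. Then $|J_l|\le3\cdot2^l\bar M$, and $w\le4\cdot2^{-l\nu}$ on $J_l$. Use (\ref{block}) on $J_l$ with $u=z+l+1$. The failure probabilities sum to less than $e^{-z}$. Since $\nu>1$, summing over $l$ gives $\|\zeta\|_w^2\le C((\bar M+z)/n+z^2n^{-3/2})$. \done

\head{Theorem 1 (Error bound)} Assume (B0)--(B2). There are constants $C_0,C_1,C_2$ for which the following holds. Choose $1\le L\le m$, $1\le\ell\le\sqrt n$, and
\[
 M\ge\max\{L,\,C_0\chi^{1/(\nu-1)}\},\qquad \lambda=C_1\sqrt{(\bar M+\ell)/n},
\]
where $\bar M=\min\{M,n^{1/(2\gamma)}\}$. Let $b_L=\sum_{L\le|\tau|<m}\|R(\tau)\|_F^2$, so that $b_m=0$. Then
\begin{equation}\label{risk}
 E\|\hat\Omega_y-\Oy\|_F^2\le C_2\,m\Big[\frac{(p+s)\bar M+s\ell+p^2e^{-\ell}}n+b_L\Big].
\end{equation}
Moreover, with probability at least $1-p^2e^{-\ell}$,
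\begin{equation}\label{prob}
 \|\hat\Omega_y-\Oy\|_F^2\le C_2\,m\Big[\frac{(p+s)(\bar M+\ell)}n+b_L\Big].\quad\bullet
\end{equation}

\pf Let $\Delta=\hat\Theta-\Theta_0$. By Lemma 3 we may use $\Theta_0$ in (\ref{mono}) and (\ref{vi}). This gives
\[
 \frac{a^2}2\|\Delta\|_w^2\le P(\Theta_0)-P(\hat\Theta)-\langle\xi,\Delta\rangle_w\le\sum_{i,j}z_{ij}\|\Delta_{ij}\|_w .
\]
Here $z_{ii}=\|\xi_{ii}\|_w$, $z_{ij}=\|\xi_{ij}\|_w+\lambda$ on edges, and $z_{ij}=(\|\xi_{ij}\|_w-\lambda)_+$ on non-edges. The last step is the usual lasso argument, using the triangle inequality on edges and (\ref{supp}) on non-edges. By Cauchy--Schwarz, $\|\Delta\|_w^2\le4a^{-4}\sum z_{ij}^2$. The second inequality in (\ref{mono}) then gives $\|\tilde R-R_N\|_w^2\le C\sum z_{ij}^2$.

For $|\tau|<L\le M$ we have $w(\tau)\ge1/4$. By (\ref{alias}), $\sum_{|\tau|<L}\|R_N(\tau)-R(\tau)\|_F^2\le Cmp^2N^{-2}\le C/n$. Eigenvalue clipping is the Frobenius projection onto the convex set $\{aI\preceq\Sigma\preceq bI\}$. This set contains $\Sy$, and inversion is $a^{-2}$-Lipschitz on it. So (\ref{toep}) yields
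\begin{equation}\label{det}
 \|\hat\Omega_y-\Oy\|_F^2\le a^{-4}\|\tilde\Sigma-\Sy\|_F^2\le Cm\Big[\sum_{i,j}z_{ij}^2+\frac1n+b_L\Big].
\end{equation}

Since $\ell\le\sqrt n$, we have $\ell n^{-3/4}\le\sqrt{\ell/n}$. For large $C_1$, Lemma 4 with $z=\ell+u$ therefore gives
\[
 \Pr\big\{\|\xi_{ij}\|_w>\lambda+C(\sqrt u+u)/\sqrt n\big\}\le e^{-\ell-u},\qquad u\ge0 .
\]
Take $u=0$ and a union bound. With probability at least $1-p^2e^{-\ell}$ we get $\sum z_{ij}^2\le(p+8s)\lambda^2$, which proves (\ref{prob}). Integrating over $u$ gives $E(\|\xi_{ij}\|_w-\lambda)_+^2\le Ce^{-\ell}/n$, and integrating Lemma 4 gives $E\|\xi_{ij}\|_w^2\le C\bar M/n$. Substitution in (\ref{det}) proves (\ref{risk}). \done

\noindent{\bf Remark 3}. Take $L=m$, the smallest allowed $M$, and $\ell=\ln(ep^2/s)\le\sqrt n$. Then (\ref{risk}) gives (\ref{new}) under (B0$^+$) for any degree, and under (B0) for bounded degree. The choice $\ell=2\ln p$, when allowed, needs no knowledge of $s$. Under (B0) with arbitrary degree, $\bar M\le n^{1/(2\gamma)}$ still gives a bound free of $|\Ey|$. $\quad\Box$

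\subsection{Minimax Rate}

We need two standard tools.

\head{Lemma 5} Let ${\cal F}$ be a finite family of at least two Gaussian series satisfying (B2). Suppose that any two members satisfy
\[
 \|\Oy-\Oy'\|_F^2\ge\psi,\qquad \|T_n(R)-T_n(R')\|_F^2\le(a^2/4)\ln|{\cal F}| .
\]
Then every estimator has squared Frobenius risk at least $\psi/20$ at some member. $\quad\bullet$

\pf For covariances $\Sigma,\Sigma'\succeq aI$, the two Gaussian Kullback--Leibler divergences sum to $\frac12\tr[(\Sigma-\Sigma')(\Sigma'^{-1}-\Sigma^{-1})]\le\|\Sigma-\Sigma'\|_F^2/(2a^2)$. So all divergences between the laws of the data are at most $\frac18\ln|{\cal F}|$. Every test then errs with probability at least $1/5$ at some member, by Fano's inequality if $|{\cal F}|\ge3$ and by Pinsker's if $|{\cal F}|=2$. An error of the nearest-member test implies a loss of at least $\psi/4$. \done

\head{Lemma 6} Let $g,r\ge1$ and $G=gr(r+1)/2$. There is a set of at least $e^{G/5}$ $g$-tuples of symmetric $r\times r$ sign matrices, each of norm at most $C_3\sqrt r$, in which any two tuples differ in more than $G/20$ of their $G$ free entries. The constant $C_3$ is absolute. $\quad\bullet$

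\pf A uniformly random symmetric sign matrix has expected norm at most $C\sqrt r$ \cite[Sec.~4.4]{Ver}. By Markov's inequality, at least $2^G(3/4)^g\ge e^{2G/5}$ tuples meet the norm bound. A Hamming ball of radius $G/20$ has at most $(20e)^{G/20}\le e^{G/5}$ points. Choose tuples greedily. \done

\head{Theorem 2 (Minimax rate)} Let $a<1<b$, and let ${\cal P}$ be the class of zero-mean stationary Gaussian series satisfying (B0$^+$), (B1) and (B2). Put
\[
 q=1+s/p,\qquad \ell_*=\ln(ep^2/s),\qquad L_*=\min\big\{m,\lceil(n/q)^{1/(2\gamma)}\rceil\big\}.
\]
If $\ell_*\le\sqrt n$, then for every $m\ge1$,
\begin{equation}\label{mm}
 \inf_{\check\Omega}\sup_{\cal P}E\|\check\Omega-\Oy\|_F^2\ \asymp\ m\min\Big\{p,\ \frac{(p+s)L_*+s\ell_*}n\Big\},
\end{equation}
with constants free of $n,p,s,m$. The estimator $\hat\Omega_y$ attains this rate with $L=L_*$, $M=\max(L_*,C_0)$ and $\ell=\ell_*$. $\quad\bullet$

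\pf {\it Upper bound.} If $L_*<m$, then $b_{L_*}\le CpL_*^{1-2\gamma}\le C(p+s)L_*/n$. Also $p^2e^{-\ell_*}\le s$. Now use (\ref{risk}) and the trivial bound $\|\hat\Omega_y-\Oy\|_F^2\le mp/a^2$.

{\it Lower bound, first term.} Let $r=\lfloor q\rfloor\le p$, $g=\lfloor p/r\rfloor$ and $L'=\lceil L_*/2\rceil$. Apply Lemma 6 to tuples of $gL'$ matrices, so that $G\ge(p+s)L_*/16$. Arrange each tuple into block diagonal $p\times p$ matrices $B_0,\dots,B_{L'-1}$, with $g$ blocks each and zeros elsewhere. For a small constant $\varepsilon>0$, put
\[
 R(\tau)=I\,1_{\{\tau=0\}}+\delta B_{|\tau|}\,1_{\{|\tau|<L'\}},\qquad \delta^2=\varepsilon/\max(n,q).
\]
If $n\ge q$ then $L_*\le2(n/q)^{1/(2\gamma)}$, and otherwise $L_*=1$. In both cases $\|\delta B_\tau\|\le C\sqrt\varepsilon L_*^{-\gamma}$, and so $\|S(f)-I\|\le C\sqrt\varepsilon$. Thus $R$ is an autocovariance satisfying (B0$^+$) and (B2) for small $\varepsilon$. The CIG has at most $g\binom r2\le s$ edges.

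For two members, (\ref{toep}) gives $\|T_n(R)-T_n(R')\|_F^2\le16\varepsilon G$. Since $m-|\tau|\ge m/2$ for $|\tau|<L'$, it also gives
\[
 \|\Oy-\Oy'\|_F^2\ge b^{-4}\|\Sy-\Sy'\|_F^2\ge cm\delta^2G .
\]
For small $\varepsilon$, Lemma 5 yields the lower bound $cm\min\{p,(p+s)L_*/n\}$.

{\it Lower bound, second term.} If $\ell_*<16$, the first term suffices. Otherwise let $h=\lfloor p/2\rfloor\ge p/3$, and note that $s\le h^2/16$. Consider bipartite graphs on two fixed sets of $h$ nodes, with $s$ edges and degrees at most $K=\lceil4s/h\rceil\le12q$. Add edges one at a time. At most $h/4$ nodes on each side have degree $K$, so there are always at least $(3h/4)^2-s\ge h^2/2$ choices. This produces at least $(h^2/(2s))^s$ graphs. At most $2^s(2eh^2/s)^{s/2}$ of them share more than $s/2$ edges with a given one. We can therefore select at least
\[
 (h^2/(32es))^{s/2}\ge e^{s\ell_*/4}
\]
graphs, any two of which share at most $s/2$ edges.

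Every bipartite graph with degrees at most $K$ has a signed adjacency matrix $B$ with $\|B\|\le2\sqrt K$ \cite{MSS}. Fix one for each selected graph. Let $x(t)$ be i.i.d.\ with precision matrix $I+\delta B$, where $\delta^2=\varepsilon\min(\ell_*/n,1/q)$. These series belong to ${\cal P}$ for small $\varepsilon$. As $2s\le\|B-B'\|_F^2\le8s$, we have
\[
 \|\Oy-\Oy'\|_F^2\ge2m\delta^2s,\qquad \|T_n(R)-T_n(R')\|_F^2\le8b^4\varepsilon s\ell_* .
\]
Lemma 5 gives the bound $cm\min(s\ell_*/n,s/q)$. Since $s/q\ge\min(s,p)/2$ and $\ell_*\le n$, it is at least $cm\min(s\ell_*/n,p)$. The larger of the two lower bounds has the order in (\ref{mm}). \done

Both families in this proof have $|\Ey|\le s$. So, within ${\cal P}$, the minimax rate would be the same if $\Oy$ were also known to be sparse. A sparse CIG and a bounded spectrum alone are not enough for this rate.

\head{Theorem 3 (Need for decay)} Let $a<1<b$ and $p>\lceil n^{1/3}\rceil$. Over Gaussian moving averages of arbitrary finite order that satisfy (B2) and whose CIG is a forest, the minimax squared Frobenius risk for $\Oy$ is at least $c\,mp\,n^{-2/3}$. $\quad\bullet$

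\pf Apply Lemma 6 with $r=\lceil n^{1/3}\rceil$ and $g=\lfloor p/(r+1)\rfloor$. For each matrix $B$ in a tuple, put $Q=(\varepsilon/r)(I+B/(C_3\sqrt r))\succeq0$. Write $Q=\sum_{l=1}^rv_lv_l^\top$ with orthogonal $v_l$. With $H=\max(m,n)$ and standard white Gaussian noise $e$, define a hub and $r$ leaves by
\[
 x_{\rm hub}(t)=e_{\rm hub}(t),\qquad x_{\rm leaves}(t)=e_{\rm leaves}(t)+\sum_{l=1}^rv_l\,e_{\rm hub}(t-lH).
\]
Take the $g$ groups independent, and let the remaining components be independent white noise.

The transfer function of a group is $I+A(f)$, where $A(f)$ is supported on the hub column, $A(f)^2=0$, and $\|A(f)\|^2=\tr\,Q\le2\varepsilon$. So (B2) holds for small $\varepsilon$. The inverse PSD $(I-A(f))^H(I-A(f))$ is supported on a star. Any $H$ consecutive samples of the group are i.i.d.\ with covariance ${\rm diag}(1,I+Q)$. With $\delta=\varepsilon/(C_3r^{3/2})$, two members therefore satisfy
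\[
 \|T_n(R)-T_n(R')\|_F^2\le8n\delta^2G\le C\varepsilon^2G,\qquad \|\Oy-\Oy'\|_F^2\ge cm\delta^2G\ge c\varepsilon^2mp/r^2 .
\]
Lemma 5 completes the proof. \done

For fixed $m$, $s=p-1$ and $\ln p=o(n^{1/3})$, this bound is of larger order than (\ref{new}).

\section{Example}\label{EX}

Let $k=p-1$, $v=k^{-1/2}[1\ \cdots\ 1\ 0]^\top$, $u=[0\ \cdots\ 0\ 1]^\top$ and $A=vu^\top$. Since $A^2=0$, we can define
\begin{equation}\label{star}
 x(t)=e(t)+Ae(t-1)=Ax(t-1)+e(t),
\end{equation}
with standard white Gaussian noise $e$. Then $S^{-1}(f)=I+uu^\top-Ae^{-\iota2\pi f}-A^\top e^{\iota2\pi f}$, with eigenvalues $1$ and $(3\pm\sqrt5)/2$. The CIG is a star with hub $p$. Conditions (B0$^+$), (B1) and (B2) hold with $c_r=1$, $s=p-1$, $a=1/3$ and $b=3$. Conditions (A0) and (A2) of \cite{T22} hold as well.

We have $R(0)^{-1}=I-vv^\top/2$. By the Markov property,
\[
 y^\top(t)\,\Oy\,y(t)=x^\top(t-d)\big(I-\tfrac12vv^\top\big)x(t-d)+\sum_{l=0}^{d-1}\|x(t-l)-Ax(t-l-1)\|^2 .
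\]
For distinct leaves $i,j$, the block $\Oy^{(ij)}$ thus has exactly one nonzero entry, equal to $-1/(2k)$. Hence $\Ey$ is complete for every $d\ge1$. In particular, a missing CIG edge need not give a zero block, even as $d\to\infty$, contrary to \cite[Remark 2]{T26}.

The estimator of \cite{T22} is the minimizer $\hat\Omega_{\lambda,\alpha}$, over $\Omega\succ0$, of
\[
 -\ln\det\Omega+\tr(\hat\Sigma_y\Omega)+\alpha\lambda\|\Omega^-\|_1+(1-\alpha)\lambda\sum_{i\ne j}\|\Omega^{(ij)}\|_F ,
\]
where $\hat\Sigma_y=\bar n^{-1}\sum_{t=d}^{n-1}y(t)y^\top(t)$ and $\bar n=n-d$.

\head{Theorem 4 (Sparse-group graphical lasso)} In model (\ref{star}), let $p\ge5$ and $n>d\ge1$. There are absolute constants $c,C$ such that, with probability at least $1-Cm^2/p$,
\[
 \|\hat\Omega_{\lambda,\alpha}-\Oy\|_F\ge\frac cm\min\Big(1,\frac p{\sqrt n}\Big)
\]
simultaneously for all $\lambda>0$ and $\alpha\in[0,1]$ for which the minimizer exists. $\quad\bullet$

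\pf Write $\check\Omega=\hat\Omega_{\lambda,\alpha}$, $\delta=\|\check\Omega-\Oy\|_F$ and $\Xi=\hat\Sigma_y-\Sy$. We may assume $\delta\le1/(16m)$. Then $\check\Omega\succeq I/4$. By optimality, $\Gamma=\check\Omega^{-1}-\hat\Sigma_y$ is a subgradient of the penalty, and
\begin{equation}\label{kkt}
 \|\Gamma+\Xi\|_F=\|\check\Omega^{-1}-\Sy\|_F\le12\delta .
\end{equation}

Let a subscript $\circ$ restrict Frobenius norms and inner products to the $k(k-1)$ blocks joining distinct leaves. On each such block the penalty is a norm between $\lambda\|\cdot\|_F$ and $m\lambda\|\cdot\|_F$. Hence $\|\Gamma^{(ij)}\|_F\le m\lambda$ and $\langle\Gamma^{(ij)},\check\Omega^{(ij)}\rangle\ge\lambda\|\check\Omega^{(ij)}\|_F$. Summing over the blocks gives
\[
 \langle\Gamma,\check\Omega\rangle_\circ\ge\lambda\Big(\frac{k-1}2-k\delta\Big)\ge\frac{k\lambda}4\ge\frac{\|\Gamma\|_\circ}{4m}.
\]
Put $Z=|\langle\Xi,\Oy\rangle_\circ|$. Since $\|\Oy\|_\circ\le1/2$, (\ref{kkt}) gives $\langle\Gamma,\check\Omega\rangle_\circ\le\delta\|\Gamma\|_\circ+6\delta+Z$. So $\|\Gamma\|_\circ\le8m(6\delta+Z)$. Using (\ref{kkt}) again,
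\begin{equation}\label{xi}
 \|\Xi\|_\circ\le60m\delta+8mZ .
\end{equation}

It remains to bound $Z$ and $\|\Xi\|_\circ$, neither of which depends on the tuning. The leaf vectors are i.i.d.\ over time, with covariance of norm $2$. The variance formula for Gaussian quadratic forms gives $EZ^2\le8\|\Oy\|_\circ^2/\bar n\le2/\bar n$.

Let $r=\lfloor k/2\rfloor-1\ge p/6$. Take two disjoint sets of $r+1$ leaves, and project each onto the orthogonal complement of its all-ones vector. This removes the hub's contribution. Hence $\|\Xi\|_\circ\ge\|G_1^\top G_2\|_F/\bar n$, where $G_1,G_2$ are independent $\bar n\times r$ standard Gaussian matrices. Given $G_1$, the variable $\|G_1^\top G_2\|_F^2$ has mean $r\|G_1\|_F^2$ and variance at most $2r\|G_1\|_F^4$. Chebyshev's inequality, applied to it and to $\|G_1\|_F^2$, gives $\|\Xi\|_\circ\ge r/(2\sqrt{\bar n})$ with probability at least $1-16/r$. Also $8mZ\le r/(4\sqrt{\bar n})$ with probability at least $1-Cm^2/r^2$. On both events, (\ref{xi}) gives $\delta\ge r/(240m\sqrt{\bar n})$. \done

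Fix $d$ and let $p=\lfloor\sqrt n\rfloor\to\infty$. By Theorem 4, the error of the sparse-group graphical lasso stays away from zero, even with oracle tuning. By Theorem 1, $E\|\hat\Omega_y-\Oy\|_F^2={\cal O}(n^{-1/2}\ln n)$.

\section{Conclusions}
For Gaussian series with a spectrum bounded above and below and operator-norm decay of order $\gamma>1$, a sparse CIG suffices to estimate the possibly dense matrix $\Oy$ at the minimax rate (\ref{mm}), provided $\ln(ep^2/s)\le\sqrt n$. Entrywise decay gives (\ref{new}) for bounded degree. We do not know whether the dependence on the degree is necessary in that case. The estimator requires known bounds on the model constants. The results do not cover long memory, and they do not replace \cite[Theorem 1]{T22} for a series whose CIG is dense but whose $\Oy$ is sparse at a particular delay.

\end{document}
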